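# Momentum Changes What Small-Step SGD Learns: An Unbounded Gap in Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the stepsize $\gamma$ is small, stochastic gradient descent (SGD) is known to select the same minimizers with or without momentum, provided that the momentum parameter satisfies $1-\beta\asymp\gamma^a$ with $a<1$. We show that this equivalence fails as soon as $1-\beta$ is of order $\gamma$, and that the statistical consequence can be arbitrarily large. We first prove a limit theorem covering both regimes. Along a manifold of minimizers, momentum SGD moves like plain SGD whose noise covariance has been damped off the diagonal in an eigenbasis of the Hessian. We then construct a regression problem with $d^2+3$ binary features on which a diagonal linear network trained by momentum SGD reaches excess risk $\varepsilon$ from $O(1/\varepsilon)$ samples. From the same initialization, plain SGD needs $\Omega(d)$ samples, for every stopping time and every stepsize schedule that does not flip the sign of a weight. No noise is injected.

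## 1. Introduction

The training loss of an overparametrized model usually has a manifold of minimizers, and the test error depends on which of them the algorithm selects. For SGD with a small stepsize $\gamma$, the selection has two phases. During the first $O(1/\gamma)$ iterations, the algorithm follows the gradient flow to the manifold. Over the next $O(1/\gamma^2)$ iterations, the gradient noise moves it along the manifold [3, 5, 16].

In practice SGD is run with a momentum parameter $\beta$, which is often credited with better generalization. Theory gives this little support in the noise-driven regime. Wang et al. [19] prove that momentum changes neither phase when $1-\beta\asymp\gamma^a$ with $a<1$. For longer memory and uniform label noise, Cowsik et al. [4] find that it changes the speed of the second phase, while the regularizer remains the trace of the Hessian.

This leaves a basic question. Can momentum make gradient noise select a solution that generalizes, when no tuning of the stepsize of plain SGD does? We show that it can.

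**Contributions**

- We identify the limit of both phases whenever $\gamma\beta/(1-\beta)\to\tau\in[0,\infty)$. The second phase is that of plain SGD, with the noise covariance replaced by its image under an explicit positive, trace-preserving map.
- For diagonal linear networks with binary inputs, we give a general setting in which every $\tau>0$ removes all the features shared by noisy and noiseless examples. This fails for $\tau=0$.
- We prove an unbounded separation in sample complexity between SGD with and without momentum. The upper bound holds for arbitrarily small $\tau>0$. The lower bound for plain SGD is deterministic and non-asymptotic.

Section 2 describes the algorithm, and Sections 3 to 5 contain the results. Section 6 compares them with earlier work. Sections 7 to 9 contain the proofs.

**Notations.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\odot$ for the entrywise product, and $[A,B]=AB-BA$. Squares and logarithms of vectors are entrywise. The canonical basis is $(\mathbf e_i)$. For a smooth map $\Phi$ and a matrix $X$, we set $\partial^2\Phi[X]=\sum_{k,l}X_{kl}\,\partial_k\partial_l\Phi$.

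## 2. The Momentum Algorithm

### 2.1. Algorithm and Assumptions

Let $F(x)=\mathbb E f(x,\xi)$ for $x\in\mathbb R^D$, and let $(\xi_n)$ be iid copies of $\xi$. Starting from $x_0$ and $m_0=0$, the algorithm is
$$
m_n=\beta m_{n-1}+(1-\beta)\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-\gamma m_n. \tag{2.1}
$$
Plain SGD is the case $\beta=0$. With this normalization, $\gamma$ is the effective stepsize for every $\beta$. We denote by $C(x)$ the covariance matrix of $\nabla f(x,\xi)$.

**Assumption 2.1.** The variable $\xi$ takes finitely many values, and each $f(\cdot,\xi)$ is $C^\infty$.

**Assumption 2.2.** The set $\Gamma$ is a smooth embedded manifold of minimizers of $F$. At each $y\in\Gamma$, the kernel of $H(y)=\nabla^2F(y)$ is the tangent space of $\Gamma$.

We subtract a constant so that $\min F=0$, and we denote by $P(y)$ the orthogonal projector onto $\ker H(y)$. Let $\Phi(x)$ be the limit of the gradient flow issued from $x$. It is classical [7, 8] (see also [16]) that $\Phi$ is defined, smooth and $\Gamma$-valued near $\Gamma$, with
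$$
\partial\Phi\,\nabla F=0\ \text{ near }\Gamma,\qquad \partial\Phi=P\ \text{ on }\Gamma. \tag{2.2}
$$

### 2.2. Asymptotic Regime

**Assumption 2.3.** The parameter $\beta=\beta(\gamma)\in[0,1)$ satisfies
$$
\tau_\gamma:=\frac{\gamma\beta}{1-\beta}\longrightarrow\tau\in[0,\infty)\qquad\text{as }\gamma\to0 .
$$

The number $\tau$ is the memory of the algorithm, measured in the time of the gradient flow. Every fixed $\beta$ gives $\tau=0$, and so does $1-\beta\asymp\gamma^a$ with $a<1$. The first phase is described by
$$
\tau\ddot X+\dot X=-\nabla F(X),\qquad X(0)=x_0, \tag{2.3}
$$
with $\dot X(0)=0$ if $\tau>0$.

**Assumption 2.4.** The solution of (2.3) converges to a point $x_\infty\in\Gamma$.

## 3. Continuous-Time System

### 3.1. The Dephasing Map

For $\lambda,\mu\ge0$, define
$$
\varphi(\lambda,\mu)=\Big(1+\frac{\tau(\lambda-\mu)^2}{2(\lambda+\mu)}\Big)^{-1},\qquad \varphi(0,0)=1 .
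$$
If $H\succeq0$ has spectral projectors $E_\lambda$, set
$$
\mathcal D_H(X)=\sum_{\lambda,\mu}\varphi(\lambda,\mu)\,E_\lambda XE_\mu .
$$
We call $\mathcal D_H$ the dephasing map. It is the identity when $\tau=0$.

**Proposition 3.1.** *Let $\tau>0$.*

*i) The kernel $\varphi$ is strictly positive definite. The map $\mathcal D_H$ is self-adjoint, is continuous in $H$, and preserves positive semidefiniteness.*

*ii) We have $\mathcal D_H(X)=X$ if and only if $[H,X]=0$. Moreover, $\operatorname{tr}\mathcal D_H(X)=\operatorname{tr}X$ and $\operatorname{tr}(H\mathcal D_H(X))=\operatorname{tr}(HX)$.*

*iii) For all matrices $X,Y$,*
$$
\tau\langle[H,X],Y\rangle^2\le\langle X,X-\mathcal D_H(X)\rangle\,\big(2\langle Y,HY+YH\rangle+\tau|[H,Y]|^2\big).
$$

### 3.2. Limit Theorem

Consider the stochastic differential equation
$$
d\zeta=P(\zeta)C(\zeta)^{1/2}dW_t+\tfrac12\,\partial^2\Phi(\zeta)\big[\mathcal D_{H(\zeta)}(C(\zeta))\big]dt,\qquad\zeta(0)=x_\infty. \tag{3.1}
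$$
Since $P\mathcal D_H(C)P=PCP$, this is the diffusion on $\Gamma$ that [16] associates with plain SGD and the noise covariance $\mathcal D_H(C)$. We call it *non-explosive* if, almost surely, it stays in a compact subset of $\Gamma$ on each bounded time interval.

**Theorem 3.2.** *Let Assumptions 2.1 to 2.4 hold, and let (3.1) be non-explosive. For every $T>0$, the process*
$$
t\longmapsto x_{\lfloor t/\gamma^2\rfloor}-X\big(\gamma\lfloor t/\gamma^2\rfloor\big)+x_\infty
$$
*converges in distribution to $\zeta$ in the Skorokhod space on $[0,T]$ as $\gamma\to0$. If $\zeta$ is deterministic, the convergence is uniform on $[0,T]$, in probability.*

By Proposition 3.1 ii), momentum does not affect the coefficients of (3.1) when $C$ commutes with $H$. This covers the two usual noise models, isotropic noise and uniform label noise ($C\propto H$). It does not cover labels whose variance depends on the input, which we study next.

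## 4. Diagonal Linear Networks

Let $x=(u,v)\in\mathbb R^{2p}$ and $\theta=u^2-v^2$, as in [20]. The loss of an example $(z,y)$ is $\frac14(\langle z,\theta\rangle-y)^2$, and $\xi$ is an example drawn uniformly from a finite training set.

We assume that the distinct inputs $z_1,\dots,z_k$ are linearly independent. Input $z_i$ has frequency $\pi_i>0$, and its labels have mean $y_i$ and variance $\sigma_i^2$. Let $Z$ be the matrix with rows $\sqrt{\pi_i}\,z_i^T$, and set
$$
\tilde y=(\sqrt{\pi_i}\,y_i)_i,\qquad e=Z\theta-\tilde y,\qquad s=u^2+v^2,
$$
$$
K=2Z\operatorname{diag}(s)Z^T,\qquad\Lambda=\operatorname{diag}(\sigma_i^2).
$$
Then $F=|e|^2/4$, and $\Gamma=\{u>0,\ v>0,\ e=0\}$ satisfies Assumption 2.2.

**Proposition 4.1 (First phase).** *Let all the coordinates of $x_0$ equal $\alpha>0$, and suppose that $\tau F(x_0)<\alpha^2$. Then Assumption 2.4 holds. Along (2.3), we have $F\le F(x_0)$,*
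$$
\int_0^\infty|\dot X|^2\,dt\le F(x_0),\qquad\text{and}\qquad\sum_j|u_jv_j-\alpha^2|\le\tau F(x_0).
$$

**Proposition 4.2 (Second phase).** *From any point of $\Gamma$, equation (3.1) is a non-explosive ODE. There is a function $\nu(t)\in\mathbb R^k$ such that*
$$
\frac{d}{dt}\log u=-\frac r2+Z^T\nu,\qquad\frac{d}{dt}\log v=-\frac r2-Z^T\nu, \tag{4.1}
$$
*where $r_j=\big(Z^T\mathcal D_K(\Lambda)Z\big)_{jj}\ge0$.*

The number $r_j$ acts as an $\ell_1$ penalty on feature $j$. For $\tau=0$ it equals $\sum_i\pi_i\sigma_i^2z_{ij}^2$, so the noise of an example only penalizes the features of that example. For $\tau>0$, the noise also reaches other examples through $K$. The next result shows that this changes the long-run behavior for every $\tau>0$.

**Theorem 4.3 (Elimination of features).** *Suppose that the inputs lie in $\{0,1\}^p$ and that $y_i=\langle z_i,\theta^*\rangle$ for some $\theta^*\ge0$. Suppose that $\sigma_i=\sigma>0$ when $y_i>0$, and $\sigma_i=0$ otherwise. Call a feature* mixed *if it is active both on an input with $y_i>0$ and on an input with $y_i=0$.*

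*If $\tau>0$, then from any point of $\Gamma$, the solution of (3.1) satisfies $u_j(t)\to0$ and $v_j(t)\to0$ for every mixed feature $j$. This statement is false for $\tau=0$.*

## 5. A Separation in Sample Complexity

Fix an integer $d$. We define a distribution with $d+2$ classes of inputs in $\{0,1\}^{d^2+3}$. The *shared* feature, indexed by $0$, equals one on every input. Each class also has *private* features, which equal one on that class and zero elsewhere.

| Class | Probability | Private features | Label |
|---|---|---|---|
| $1$ | $0.8$ | $1$ | $1$ |
| $2$ | $0.1$ | $1$ | $0$ or $2$, equally likely |
| each of $3,\dots,d+2$ (rare) | $0.1/d$ | $d$ | $1$ |

The shared feature alone gives the Bayes predictor, while the private features allow the network to memorize each observed class. The excess risk is $\mathcal R(x)=\mathbb E(\langle z,\theta\rangle-1)^2$.

We train the network of Section 4 on $N$ iid examples, one example per iteration, with all the weights initialized at $\alpha$.

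**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds whenever $N\le d/40$.*

*i) (No momentum.) Let $\beta=0$ and $\alpha\ge1$. Take any training set, any order of the examples, and any stepsizes $\gamma_n$, possibly chosen adaptively. Let $\epsilon_n$ be the residual $\langle z,\theta\rangle-y$ used at step $n$. As long as $|\gamma_n\epsilon_n|\le\sqrt2$ at each step, every iterate satisfies*
$$
\mathcal R(x_n)\ge1/1600 .
$$

*ii) (Short memory.) Let $\tau=0$ and $\alpha=1$. For every training set and every $T>0$,*
$$
\lim_{\gamma\to0}\mathbb P\Big(\min_{n\le T/\gamma^2}\mathcal R(x_n)\ge1/2000\Big)=1 .
$$

*iii) (Memory of order $1/\gamma$.) Let $0<\tau\le1/16$, $\alpha=1$, $\delta\in(0,1)$ and $N\ge c_1\log(2/\delta)$. With probability at least $1-\delta$ over the training set, for every $t\in(0,d/40]$, the risk $\mathcal R(x_{\lfloor t/\gamma^2\rfloor})$ converges in probability as $\gamma\to0$ to*
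$$
\mathcal R(\zeta(t))\le c_1\Big(\frac{\log(2/\delta)}{N}+e^{-c_2\tau t}\Big).
$$

Thus, for all large $d$, momentum reaches risk $\varepsilon$ with $N=O(\varepsilon^{-1}\log(2/\delta))$ samples and $t=O(\tau^{-1}\log(1/\varepsilon))$. Neither quantity depends on $d$. Plain SGD needs more than $d/40$ samples to go below a constant. The condition in i) includes every run in which no weight changes sign, since a sign changes as soon as $|\gamma_n\epsilon_n|>1$.

**Mechanism.** Plain SGD exactly preserves the ratio of the shared weight to a product of private weights. Momentum makes this ratio drift, and (9.5) gives the direction. The ratio increases here because the noisy class has the smallest diagonal entry of $K$. It would decrease if that entry were the largest, so momentum does not always favor shared features.

**Scope.** In ii) and iii), the limit $\gamma\to0$ is taken for a fixed training set, and we do not quantify how small $\gamma$ must be. As in [12, 16], the algorithms are compared at a non-vanishing initialization. Letting $\alpha\to0$ is a separate source of regularization [20].

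## 6. Related Works

The motion of SGD along a manifold of minimizers was studied in [3, 5], and its effect on sparse regression in [12]. Li, Wang and Arora [16] obtained the limiting diffusion using Katzenberger's theorem [14]. Wang et al. [19] showed that this diffusion is unchanged when $1-\beta\asymp\gamma^a$ with $a<1$. The case $\tau=0$ of Theorem 3.2 recovers these limits under our assumptions. For adaptive methods, see [21].

The closest work to Theorem 3.2 is that of Cowsik, Can and Glorioso [4]. They derive a limiting equation for momentum SGD in a small-noise limit, and the Lyapunov operator with a double commutator used in Section 7.4 already appears there. Their application is uniform label noise, on which the commutator vanishes. Theorem 3.2 keeps the noise fixed, lets $\gamma$ and $\beta$ vary together, and includes the first phase. Our applications rest on the positivity of $\mathcal D_H$ and on noise that does not commute with the Hessian.

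The scaling $1-\beta\asymp\gamma$ is used for the stochastic heavy ball in [9] and for Adam by Barakat and Bianchi [2]. The central limit theorem of [2], at an isolated minimizer, contains the denominator $\lambda+\mu+\tau(\lambda-\mu)^2/2$ that also defines $\varphi$. Our stability estimates perturb the heavy ball energy [1] into a strict Lyapunov function, as is done in [2]. We also use the auxiliary sequence of [10] and the perturbed test function method [15].

Other results on momentum and generalization concern different mechanisms. Jelassi and Li [13] separate full-batch gradient descent with and without momentum in a feature-learning model. Ghosh et al. [11] show that momentum strengthens the gradient regularization caused by a finite stepsize. On separable data, momentum leaves the limiting direction unchanged [18]. Papazov, Pesme and Flammarion [17] study (2.3) for diagonal networks and show that $\tau$ affects its endpoint. Our control of $u_jv_j$ in Proposition 4.1 follows their analysis of balancedness. To our knowledge, Theorem 5.1 is the first noise-driven separation in sample complexity between SGD with and without momentum.

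## 7. Proofs of Section 3

### 7.1. Proof of Proposition 3.1

Let $g_\lambda(t)=\lambda e^{-\lambda t}$ in $L^2(0,\infty)$. Then $\|g_\lambda-g_\mu\|^2=(\lambda-\mu)^2/(2(\lambda+\mu))$, so
$$
\varphi(\lambda,\mu)=\int_0^\infty e^{-a}\exp\big(-a\tau\|g_\lambda-g_\mu\|^2\big)\,da .
$$
Gaussian kernels are strictly positive definite and the $g_\lambda$ are distinct. Hence $\varphi$ is strictly positive definite, and $\mathcal D_H$ preserves positive semidefiniteness by the Schur product theorem.

The map $\mathcal D_H$ is the continuous function $\varphi$ applied to the commuting self-adjoint operators $X\mapsto HX$ and $X\mapsto XH$. It is therefore self-adjoint and continuous in $H$. This proves i).

We have $\varphi(\lambda,\mu)=1$ exactly when $\lambda=\mu$, which identifies the fixed points. In particular $I$ and $H$ are fixed, and self-adjointness gives the trace identities in ii).

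For iii), work in an eigenbasis of $H$, where $[H,X]_{kl}=(\lambda_k-\lambda_l)X_{kl}$. The claim is the Cauchy–Schwarz inequality, together with
$$
1-\varphi(\lambda,\mu)=\frac{\tau(\lambda-\mu)^2}{2(\lambda+\mu)+\tau(\lambda-\mu)^2}.\qquad\square
$$

### 7.2. Preliminaries for Theorem 3.2

Set
$$
\ell_n=\tau_\gamma m_n,\qquad w_n=x_n-\ell_n,\qquad h_n=\nabla F(x_n),\qquad\varrho_n=|h_n|+|\ell_n|,
$$
and $\eta_{n+1}=\nabla f(x_n,\xi_{n+1})-h_n$. We drop the index $n$, write $\eta$ for $\eta_{n+1}$, mark the next value by $+$, and denote increments by $\Delta$. Equation (2.1) gives
$$
\begin{aligned}
\Delta x&=-\gamma m_+, &\Delta w&=-\gamma(h+\eta),\\
\Delta\ell&=\gamma(h+\eta-m_+),\qquad &\ell_+&=\beta(\ell+\gamma(h+\eta)).
\end{aligned}\tag{7.1}
$$

Fix a relatively compact open subset $\mathcal G$ of $\Gamma$ containing $x_\infty$. By Assumption 2.2, there is $r_*>0$ such that, within distance $3r_*$ of $\mathcal G$, the map $\Phi$ is smooth and
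$$
F\asymp|\nabla F|^2,\qquad|x-\Phi(x)|\asymp|\nabla F(x)|. \tag{7.2}
$$

Given a small $\delta>0$, choose $t_0$ such that $|X(t)-x_\infty|+\tau|\dot X(t)|\le\delta$ for $t\ge t_0$, and let $n_0=\lceil t_0/\gamma\rceil$. If $\tau>0$, then $(x_n,m_n)$ is an Euler scheme for (2.3) with locally bounded martingale noise. If $\tau=0$, then $\ell_n=O(\tau_\gamma)$ while the iterates are bounded, so $w_n$ is such a scheme for the gradient flow, up to a vanishing error. In both cases, the inequalities of Doob and Grönwall give
$$
\max_{n\le n_0}\big(|x_n-X(\gamma n)|+|\ell_n+\tau\dot X(\gamma n)|\big)\to0\quad\text{in probability}. \tag{7.3}
$$
We work on the event, known at time $n_0$, that this maximum is at most $\delta$.

Let $n_*$ be the first $n\ge n_0$ such that $\Phi(w_n)\notin\mathcal G$ or $|w_n-\Phi(w_n)|+|\ell_n|>r_*$. Up to $n_*$, all the stochastic gradients are bounded, and so is $m_n$. Hence $\Delta x$, $\Delta w$, $\Delta\ell$ and $\Delta h$ are $O(\gamma)$. The constants in $O(\cdot)$ do not depend on $n$, $\gamma$ or $\delta$.

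### 7.3. Stability

**Lemma 7.1.** *There is $c>0$ such that, with probability tending to one,*
$$
\varrho_n^2=O\big(\delta^2e^{-c\gamma(n-n_0)}+\gamma^{9/10}\big)\qquad\text{for all }n_0\le n\le n_*\wedge T\gamma^{-2}.
$$

*Proof.* Let $L$ be a local Lipschitz constant of $\nabla F$. For $n<n_*$,
$$
\Delta F(w)\le-\tfrac\gamma2|h|^2+\tfrac\gamma2L^2|\ell|^2-\gamma\langle\nabla F(w),\eta\rangle+O(\gamma^2).
$$

If $\tau=0$, take $V=F(w)+|\ell|^2$. In this case $(1-\beta)/\gamma\to\infty$, and the last identity in (7.1) gives
$$
\Delta|\ell|^2\le-(1-\beta)|\ell|^2+2\gamma|\ell||h|+2\gamma\beta^2\langle\ell,\eta\rangle+O(\gamma^2).
$$

If $\tau>0$, then $m_+=m+O(\gamma)$. The energy $E=F(x)+|\ell|^2/(2\tau_\gamma)$ thus satisfies
$$
\Delta E=-\gamma|m|^2+\gamma\langle m,\eta\rangle+O(\gamma^2).
$$
We then take $V=F(w)+\kappa E$, with a large constant $\kappa$.

In both cases $V\asymp\varrho^2$ by (7.2). Moreover, for some $c>0$ and all small $\gamma$,
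$$
V_{n+1}\le(1-2c\gamma)V_n+\gamma\langle\psi_n,\eta_{n+1}\rangle+O(\gamma^2),
$$
where $\psi_n$ is adapted and $|\psi_n|^2=O(V_n)$. Iterating this inequality gives, for $n\le n_*$,
$$
V_n\le(1-c\gamma)^{n-n_0}V_{n_0}+\gamma U_n+O(\gamma),
$$
where
$$
U_n=\sum_{i=n_0}^{n-1}(1-c\gamma)^{n-1-i}\big(\langle\psi_i,\eta_{i+1}\rangle-cV_i\big)\mathbf 1_{i<n_*}.
$$
The weights in $U_n$ are deterministic and lie in $(0,1]$. Hoeffding's lemma, applied conditionally to each term, gives $\mathbb Ee^{aU_n}\le1$ for a small constant $a>0$. Hence $\mathbb P(U_n>\gamma^{-1/10})\le\exp(-a\gamma^{-1/10})$. A union bound over $n$, together with $V_{n_0}=O(\delta^2)$, proves the lemma. $\square$

Let $Y=\Phi(w)$, $y=\Phi(x)$ and $S=\ell h^T+h\ell^T$. Since $\partial\Phi(x)h=0$, we have $\partial\Phi(w)h=-\frac12\partial^2\Phi(y)[S]+O(\varrho^3)$. Taylor's formula then gives
$$
\Delta Y=-\gamma\,\partial\Phi(w)\eta+\tfrac12\partial^2\Phi(y)\big[\gamma S+\gamma^2\eta\eta^T\big]+O(\gamma\varrho^3+\gamma^2\varrho+\gamma^3). \tag{7.4}
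$$

Put $n_1=\lfloor\gamma^{-3/2}\rfloor$. By Lemma 7.1, (7.4) and Doob's inequality, $Y$ moves by at most $O(\delta^2)+o_{\mathbb P}(1)$ between $n_0$ and $n_1\wedge n_*$. For small $\delta$, it follows that, with probability tending to one, $n_*>n_1$ and $|x_n-x_\infty|=O(\delta)$ for $n_0\le n\le n_1$. As $\delta$ is arbitrary, (7.3) yields
$$
\max_{n\le n_1}|x_n-X(\gamma n)|\to0\quad\text{in probability}. \tag{7.5}
$$

From now on $\delta$ is fixed. By Lemma 7.1, with probability tending to one,
$$
\varrho_n\le\gamma^{2/5}\qquad\text{for }n_1\le n\le n_*\wedge T\gamma^{-2}. \tag{7.6}
$$
We also stop the process if (7.6) fails. Outside an event of vanishing probability, it can be stopped before time $T\gamma^{-2}$ only because $Y$ leaves $\mathcal G$.

### 7.4. Averaging

It remains to average the term $\gamma S$ in (7.4). Write $H=H(y)$ and $P=P(y)$, and define
$$
\mathcal LX=HX+XH,\qquad\mathcal NX=[H,[H,X]],\qquad\mathcal A=\mathcal L+\tfrac{\tau_\gamma}2\mathcal N .
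$$
The kernel of $\mathcal A$ is $\{X:X=PXP\}$, whose dimension is constant. The pseudo-inverse $\mathcal A^\dagger$ is therefore smooth in $(y,\tau_\gamma)$, including at $\tau_\gamma=0$. Moreover, $I-\frac{\tau_\gamma}2\mathcal A^\dagger\mathcal N$ is the map $\mathcal D_H$ with $\tau_\gamma$ in place of $\tau$.

Since $\tau_\gamma m_+=\ell+O(\gamma)$, equations (7.1) and (7.6) give
$$
\tau_\gamma\Delta h=-\gamma H\ell+O(\gamma^{9/5}),\qquad\tau_\gamma\Delta\ell=\gamma\big(\tau_\gamma(h+\eta)-\ell\big)+O(\gamma^2).
$$
In particular, $\tau_\gamma\Delta\ell\,\Delta\ell^T=\gamma^2\tau_\gamma\eta\eta^T+O(\gamma^{12/5})$, while $\tau_\gamma\Delta h\,\Delta h^T$ and $\tau_\gamma\Delta\ell\,\Delta h^T$ are $O(\gamma^{12/5})$.

Write $\simeq$ for equality up to two terms: an error $O(\gamma^{11/5})$, and a linear function of $\eta$ with adapted coefficients of size $O(\gamma^{7/5})$. With $R=\ell h^T-h\ell^T$, the product rule gives
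$$
\begin{aligned}
\tau_\gamma\Delta(hh^T)&\simeq-\tfrac\gamma2\big(\mathcal LS+[H,R]\big),\\
\tau_\gamma\Delta R&\simeq\gamma\big([H,\ell\ell^T]-R\big),\\
\tau_\gamma\Delta(\ell\ell^T)&\simeq\gamma\big(\tau_\gamma S-2\ell\ell^T\big)+\gamma^2\tau_\gamma\eta\eta^T .
\end{aligned}
$$
Let $Q=-2hh^T+[H,R]+\frac12\mathcal N(\ell\ell^T)$. When $H$ is held fixed during the step, these three relations combine into
$$
\tau_\gamma\Delta Q\simeq\gamma\mathcal AS+\tfrac12\gamma^2\tau_\gamma\mathcal N(\eta\eta^T).
$$

Define the corrector $\Psi=\frac12\tau_\gamma\,\partial^2\Phi(y)[\mathcal A^\dagger Q]$, which is $O(\gamma^{4/5})$. Since $\tau_\gamma|\Delta x|=\gamma|\ell_+|$, the variation of $y$ contributes only $O(\gamma^{11/5})$ to $\Delta\Psi$. Since $Ph=O(\varrho^2)$, we also have $\mathcal A^\dagger\mathcal AS=S-PSP=S+O(\varrho^3)$. Subtracting $\Delta\Psi$ from (7.4), we obtain
$$
\Delta(Y-\Psi)\simeq-\gamma P\eta+\tfrac12\gamma^2\,\partial^2\Phi(y)\Big[\big(I-\tfrac{\tau_\gamma}2\mathcal A^\dagger\mathcal N\big)(\eta\eta^T)\Big]. \tag{7.7}
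$$

### 7.5. End of the Proof of Theorem 3.2

We use the following form of the diffusion approximation theorem [6, Ch. 7, Th. 4.1]. Suppose that an adapted sequence $(\chi_n)$ has increments $O(\gamma)$, with conditional mean $\gamma^2(b(\chi_n)+o(1))$ and conditional covariance $\gamma^2(a(\chi_n)+o(1))$, uniformly. Suppose that $a,b$ are continuous, that their martingale problem is well posed, and that $\chi_0$ converges in distribution. Then $\chi_{\lfloor t/\gamma^2\rfloor}$ converges in distribution to the corresponding diffusion.

By (7.7), the sequence $Y-\Psi$, started at time $n_1$, has these conditional moments until it is stopped, with $a=PCP$ and $b=\frac12\partial^2\Phi[\mathcal D_H(C)]$. Its initial value tends to $x_\infty$ by (7.5).

The drift $b$ is smooth, and $a$ has a smooth rectangular square root by Assumption 2.1. Extend both from $\overline{\mathcal G}$ to smooth, compactly supported functions on $\mathbb R^D$. After the stopping time, continue the sequence by an Euler scheme for the extended equation, with bounded noise. The theorem applies, and the limit agrees with $\zeta$ until it leaves $\mathcal G$.

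By non-explosion, $\mathcal G$ can be chosen so that $\zeta([0,T])$ lies in a fixed compact subset of $\mathcal G$ with probability arbitrarily close to one. The limiting probability of stopping is then arbitrarily small. Finally, for $n\ge n_1$ and before stopping, $x_n-(Y_n-\Psi_n)$ and $X(\gamma n)-x_\infty$ tend to zero uniformly. The indices $n\le n_1$ are covered by (7.5), and $\gamma^2n_1\to0$. $\square$

## 8. Proofs of Section 4

Set $J=Z\,(\operatorname{diag}u,\ -\operatorname{diag}v)$. Then $\nabla F=J^Te$ and $K=2JJ^T$. On $\Gamma$, the matrix $J$ has full row rank, $H=2J^TJ$ and $C=J^T\Lambda J$.

### 8.1. Proof of Proposition 4.1

The energy $E=F+\tau|\dot X|^2/2$ satisfies $\dot E=-|\dot X|^2$. This gives global existence and the first two bounds.

For $\tau>0$, variation of constants shows that
$$
\tau\ddot g+\dot g=\tau q,\quad\dot g(0)=0\quad\Longrightarrow\quad|g(t)-g(0)|\le\tau\int_0^t|q| . \tag{8.1}
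$$
The same conclusion is immediate for $\tau=0$. Equation (2.3) reads
$$
\tau\ddot u+\dot u=-(Z^Te)\odot u,\qquad\tau\ddot v+\dot v=(Z^Te)\odot v .
$$
Hence (8.1) applies to $g=u_jv_j$ with $q=2\dot u_j\dot v_j$. Summing over $j$ gives the third bound.

The weights thus remain positive, and $s_j\ge2(\alpha^2-\tau F(x_0))$. Consequently $JJ^T$ is uniformly positive definite along the trajectory. If $\tau=0$, then $\dot F=-|J^Te|^2$ shows that $E$ decays exponentially.

If $\tau>0$, let $\omega=J^T(JJ^T)^{-1}e$. Then $|\omega|=O(|e|)$ and $\langle\omega,\nabla F\rangle=|e|^2$. The derivative of $\omega$ is bounded along the trajectory, because $J$ is linear in $x$, its pseudo-inverse is bounded, and $e$ is bounded. For small $\kappa>0$, the function $V=E+\kappa\tau\langle\dot X,\omega\rangle$ is comparable to $E$, and for some $c>0$,
$$
\dot V=-|\dot X|^2-\kappa|e|^2-\kappa\langle\dot X,\omega\rangle+\kappa\tau\langle\dot X,\partial\omega\,\dot X\rangle\le-cV .
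$$
Again $E$ decays exponentially.

In both cases, $\int_t^\infty|\dot X|^2\le E(t)$ shows that $X$ has finite length. Its limit satisfies $e=0$ and has positive weights. $\square$

### 8.2. Proof of Proposition 4.2

Since $PJ^T=0$, equation (3.1) has no diffusion term, and its drift is tangent to $\Gamma$. Since $HJ^T=J^TK$,
$$
\mathcal D_H(C)=J^T\mathcal D_K(\Lambda)J .
$$
The diagonal entries of this matrix are $u_j^2r_j$ and $v_j^2r_j$.

If $Z(a-b)=0$, then $\mathcal I=\langle a,\log u\rangle+\langle b,\log v\rangle$ is conserved by the gradient flow, so $\mathcal I\circ\Phi=\mathcal I$ near $\Gamma$. Differentiating twice and using $P\mathcal D_H(C)P=0$, we get
$$
\frac{d}{dt}\mathcal I(\zeta)=\tfrac12\partial^2\mathcal I[\mathcal D_H(C)]=-\tfrac12\langle a+b,r\rangle .
$$
This holds for all such pairs $(a,b)$, which is equivalent to (4.1). Projecting on the tangent space gives
$$
\dot\zeta=-\tfrac12P\,(r\odot u,\ r\odot v). \tag{8.2}
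$$

By Proposition 3.1, $0\preceq\mathcal D_K(\Lambda)\preceq(\max_i\sigma_i^2)I$, so $r$ is nonnegative and bounded. On bounded intervals, (8.2) bounds $\zeta$, and $\frac d{dt}\log(u_jv_j)=-r_j$ keeps the weights away from zero. $\square$

### 8.3. Proof of Theorem 4.3

We may assume that $\theta^*\ne0$. Write $\Lambda=\sigma^2\Pi$, where $\Pi$ is a coordinate projector, and let $Z_j$ be the $j$-th column of $Z$. Set
$$
V=\sum_js_j-2\sum_j\theta_j^*\log u_j .
$$
Since $Z(\theta-\theta^*)=0$, equation (4.1) gives $\dot V=\langle r,\theta^*\rangle-\langle r,s\rangle$. The inputs are binary and $s\ge\theta$, so Proposition 3.1 ii) gives
$$
\langle r,s\rangle=\tfrac12\operatorname{tr}(K\Lambda)=\sigma^2\sum_{i:\,y_i>0}\pi_i\langle z_i,s\rangle\ \ge\ \sigma^2\sum_i\pi_iy_i=\sigma^2\sum_j\theta_j^*|Z_j|^2 .
$$
Using $\mathcal D_K(I)=I$, the identity $\tilde y=\sum_j\theta_j^*Z_j$ and the Cauchy–Schwarz inequality, we obtain
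$$
\dot V\le-\sigma^2\sum_j\theta_j^*\,Z_j^T\mathcal D_K(I-\Pi)Z_j\le-\frac{\sigma^2}{\|\theta^*\|_1}\,g(\zeta),
$$
where $g=\tilde y^T\mathcal D_K(I-\Pi)\tilde y\ge0$.

The function $V$ is bounded below and has bounded sublevel sets. Hence $\zeta$ is bounded, and so is $\dot\zeta$ by (8.2). The function $g$ is continuous on all of $\mathbb R^{2p}$. Thus $g(\zeta(t))$ is integrable and uniformly continuous, and it tends to zero.

Consider a cluster point of $\zeta$ and an index $i$ with $y_i=0$. Let $a_\lambda=\mathbf e_i^TE_\lambda\tilde y$, where $E_\lambda$ are the spectral projectors of $K$ at that point. From $g=0$ we get $\sum_{\lambda,\mu}\varphi(\lambda,\mu)a_\lambda a_\mu=0$. By strict positive definiteness, every $a_\lambda$ vanishes. Therefore
$$
0=(K\tilde y)_i=2\sqrt{\pi_i}\sum_jz_{ij}\,s_j\sum_{i'}\pi_{i'}y_{i'}z_{i'j}.
$$
All the terms are nonnegative, so $s_j=0$ for every mixed feature $j$.

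For $\tau=0$, take $z_1=(1,1,0)$, $z_2=(0,1,1)$ and $\theta^*=(1,0,0)$. Feature 2 is mixed. Here $r_1=r_2$ and $r_3=0$, so $u_2/(u_1u_3)$ and $u_3v_3$ are constant. If $s_2\to0$, then $\theta_1\to1$ and $\theta_3\to0$. This keeps $u_1$ and $u_3$, and hence $u_2$, away from zero, a contradiction. $\square$

## 9. Proofs of Section 5

Let $\mathcal O$ be the set of observed classes and $\mathcal T\subset\mathcal O$ the set of observed rare classes. The observed inputs are linearly independent, so Section 4 applies.

The private weights of a class remain equal to each other, both for the algorithm and for its limits. We write $u_i,v_i,\theta_i,s_i,r_i$ for the values attached to one private feature of class $i$. The weights of unobserved classes never move. The prediction on class $i$ is $\theta_0+d_i\theta_i$, where $d_1=d_2=1$ and $d_i=d$ otherwise.

### 9.1. Lower Bounds

**Lemma 9.1.** *Let $\alpha\ge1$ and $N\le d/2$. If a point with the symmetries above satisfies*
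$$
\frac{u_0}\alpha=\prod_{i\in\mathcal O}\frac{u_i}\alpha,\qquad\frac{v_0}\alpha=\prod_{i\in\mathcal O}\frac{v_i}\alpha,\qquad|u_iv_i|\le\alpha^2\quad(i\in\mathcal O), \tag{9.1}
$$
*then its excess risk is at least $1/1600$.*

*Proof.* Let $a_i=\min(u_i^2,v_i^2)/\alpha^2\le1$ and $A=\sum_{i\in\mathcal O}|\theta_i|$. Then
$$
\frac{|\theta_0|}{\alpha^2}\le\prod_i\Big(a_i+\frac{|\theta_i|}{\alpha^2}\Big)-\prod_ia_i\le\prod_i\Big(1+\frac{|\theta_i|}{\alpha^2}\Big)-1,
$$
because the middle expression is nondecreasing in each $a_i$. Since $\alpha\ge1$, it follows that $|\theta_0|\le e^A-1$.

Suppose that $\rho=\sqrt{\mathcal R}\le1/40$. At least half of the rare classes are unobserved, so $|\theta_0-1|\le4.5\rho$. The prediction errors on classes 1 and 2 are at most $1.2\rho$ and $3.2\rho$. The mean absolute error over the rare classes is at most $3.2\rho$. Hence
$$
|\theta_1|\le5.7\rho,\qquad|\theta_2|\le7.7\rho,\qquad\sum_{i\in\mathcal T}|\theta_i|\le7.7\rho .
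$$
Thus $A\le0.55$, which gives $0.88\le|\theta_0|\le e^{0.55}-1<0.74$, a contradiction. $\square$

**Proof of Theorem 5.1 i).** A step on an example of class $i$ multiplies both $u_0$ and $u_i$ by $1-\gamma_n\epsilon_n$, and both $v_0$ and $v_i$ by $1+\gamma_n\epsilon_n$. The other classes are unaffected. Since $|1-\gamma_n^2\epsilon_n^2|\le1$, the relations (9.1), which hold initially, are preserved. $\square$

**Proof of Theorem 5.1 ii).** Set
$$
M^u=\log u_0-\sum_{i\in\mathcal O}\log u_i,\qquad M^v=\log v_0-\sum_{i\in\mathcal O}\log v_i .
$$
The vector of coefficients in these sums lies in $\ker Z$. The gradient flow therefore conserves $M^u$, $M^v$ and each product $u_jv_j$. In the second phase, for every $\tau$, equation (4.1) gives
$$
\dot M^u=\dot M^v=\tfrac12\Big(\sum_{i\in\mathcal O}r_i-r_0\Big),\qquad\frac d{dt}\log(u_jv_j)=-r_j\le0. \tag{9.2}
$$
When $\tau=0$, we have $r_i=\pi_i\sigma_i^2$ and $r_0=\sum_{i\in\mathcal O}r_i$. So (9.1) holds along both $X$ and $\zeta$.

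By Theorem 3.2, $x_n$ is uniformly close in probability to $X(\gamma n)$ for $n\le\gamma^{-3/2}$, and to $\zeta(\gamma^2n)$ for $\gamma^{-3/2}\le n\le T/\gamma^2$. Lemma 9.1 and the continuity of $\mathcal R$ give the result. $\square$

### 9.2. Proof of Theorem 5.1 iii)

By Hoeffding's inequality, if $c_1$ is large enough, then with probability at least $1-\delta$,
$$
\pi_1\ge\tfrac34,\qquad\tfrac1{20}\le\pi_2\le\tfrac3{20},\qquad(y_2-1)^2\le\min\Big(\frac14,\ \frac{c_1\log(2/\delta)}N\Big).
$$
Fix such a training set. Then $y_i=1$ for $i\neq 2$, and $\Lambda=\sigma^2\mathbf e_2\mathbf e_2^T$ with $\sigma^2=1-(y_2-1)^2\in[3/4,1]$. Also $|\tilde y|^2\le1.2$, so $F(x_0)\le0.3$.

Propositions 4.1 and 4.2 show that Theorem 3.2 applies. It remains to bound $\mathcal R(\zeta(t))$. In both phases, we have $|e|\le|\tilde y|$ and $u_jv_j\le5/4$. Below, $c$ denotes positive absolute constants.

**Step 1: an a priori estimate.** Let $G=\sum_{i\in\mathcal T}|\log(u_iv_i)|$. We will show by continuity that
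$$
|\theta_0|\le20,\qquad G\le1 \tag{9.3}
$$
throughout the first phase, and in the second phase up to time $d/40$.

Suppose that (9.3) holds at some point. The bound on $|e|$ gives $|\theta_0+\theta_i|\le7$ for $i=1,2$. Since $\pi_i\ge1/N$, it also gives
$$
\sum_{i\in\mathcal T}|\theta_i|\le\frac Nd\big(|e|+|\theta_0-1|\big)\le\frac{23}{40}.
$$
From $\theta_i=2u_iv_i\sinh\log(u_i/v_i)$ and $u_iv_i\ge\exp(-1)$, we get $\sum_{\mathcal T}|\log(u_i/v_i)|\le1$. Hence $|\sum_{\mathcal T}\log u_i|\le1$ and $|\sum_{\mathcal T}\log v_i|\le1$, so that
$$
u_1u_2\le u_0\exp(1-M^u),\qquad v_1v_2\le v_0\exp(1-M^v). \tag{9.4}
$$

If moreover $M^u,M^v\ge-1$, then $|\theta_0|<16$. Indeed, if $\theta_0\ge7$, then $v_0^2\le5/4$ and $v_1^2,v_2^2\ge\theta_0-7$. Inequality (9.4) then gives $\theta_0-7\le\exp(2)\sqrt{5/4}<9$. The case $\theta_0\le-7$ is the same with $u$ in place of $v$.

**Step 2: the first phase.** By Proposition 4.1, we have $u_jv_j\ge3/4$ and $G\le1/3$. While $|\theta_0|\le20$, every $|\theta_j|$ is at most $27$, so $u_j^2,v_j^2\ge1/51$. Equation (2.3) gives
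$$
\tau\ddot M^u+\dot M^u=\tau\Big(\sum_{i\in\mathcal O}\frac{\dot u_i^2}{u_i^2}-\frac{\dot u_0^2}{u_0^2}\Big).
$$
By (8.1), $|M^u|\le51\,\tau F(x_0)\le1$, and the same bound holds for $M^v$. Step 1 shows that $|\theta_0|$ never reaches $16$. The second phase therefore starts with $M^u,M^v\ge-1$, $G\le1/3$ and $|\theta_0|\le16$.

**Step 3: the drift in the second phase.** Now $\theta_0+\theta_1=1$ and $\theta_0+\theta_2=y_2$. Under (9.3), the inequality $s_j\le|\theta_j|+2u_jv_j$ gives $s_0,s_1,s_2\le24$. With $\sqrt\pi=(\sqrt{\pi_i})_{i\in\mathcal O}$, we have
$$
K=2\operatorname{diag}(\pi_id_is_i)+2s_0\sqrt\pi\sqrt\pi^{\,T}.
$$

Let $B=\mathcal D_K(\mathbf e_2\mathbf e_2^T)$. By Proposition 3.1, $B\succeq0$, $\operatorname{tr}B=1$ and $\operatorname{tr}(KB)=K_{22}$. Moreover, $r_i=\sigma^2\pi_iB_{ii}$ and $r_0=\sigma^2\sqrt\pi^{\,T}B\sqrt\pi$. Substituting in (9.2), we obtain
$$
\dot M^u=\dot M^v=-\frac{\sigma^2}{4s_0}\sum_{i\ne i'}K_{ii'}B_{ii'}=\frac{\sigma^2}{4s_0}\sum_{i\in\mathcal O}B_{ii}\,(K_{ii}-K_{22}). \tag{9.5}
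$$

We first bound the gaps $K_{ii}-K_{22}$. Since $s_2\le s_1+3$ and $s_0+s_1\ge1$, we have $s_0+s_2\le4(s_0+s_1)$. Thus
$$
K_{11}-K_{22}\ge2(\pi_1-4\pi_2)(s_0+s_1)\ge0.3 .
$$
For $i\in\mathcal T$, we have $2s_i\ge1$, so $K_{ii}\ge\pi_id\ge40$, whereas $K_{22}\le15$. Every gap with $i\ne2$ is therefore at least $0.3$.

Next, apply Proposition 3.1 iii) with $X=\mathbf e_2\mathbf e_2^T$ and $Y=\mathbf e_1\mathbf e_2^T$:
$$
\sum_{i\ne2}B_{ii}=1-B_{22}\ge\frac{\tau K_{12}^2}{2(K_{11}+K_{22})+2\tau(|K\mathbf e_1|^2+|K\mathbf e_2|^2)}\ge c\,\tau s_0^2 .
$$
The last constant is absolute, because $K_{12}=2s_0\sqrt{\pi_1\pi_2}$ and $|K\mathbf e_1|,|K\mathbf e_2|\le100$. Hence, under (9.3),
$$
\dot M^u=\dot M^v\ge c\,\tau s_0 . \tag{9.6}
$$

**Step 4: closing the continuity argument.** Both terms in the decomposition of $K$ are positive semidefinite. Under (9.3), it follows that
$$
\sum_{i\in\mathcal T}r_i\le\frac1d\sum_{i\in\mathcal T}2\pi_id\,s_iB_{ii}\le\frac{\operatorname{tr}(KB)}d\le\frac{15}d .
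$$
Thus $G(t)\le1/3+15t/d<1$ for $t\le d/40$. By (9.6), $M^u$ and $M^v$ remain at least $-1$, so Step 1 gives $|\theta_0|<16$. Neither bound in (9.3) can be reached, and (9.3) holds on $[0,d/40]$.

**Step 5: conclusion.** If $u_0^2\le1/4$, then $u_1^2\ge\theta_1\ge3/4$ and $u_2^2\ge\theta_2\ge1/4$, and (9.4) gives $u_0\ge\exp(-2)\sqrt3/4$. In all cases, $s_0\ge c$. By (9.6), $M^u(t)$ and $M^v(t)$ are at least $c\tau t-1$. Since $u_0,v_0\le5$, inequality (9.4) yields
$$
\max(u_1u_2,\ v_1v_2)\le40\exp(-c\tau t).
$$

We have $\min(\theta_1,\theta_2)\le u_1u_2$ and $\max(\theta_1,\theta_2)\ge-v_1v_2$. The two interpolation equations then give
$$
|\theta_0-1|\le|y_2-1|+40\exp(-c\tau t).
$$
The prediction equals $y_i$ on each observed class and $\theta_0$ on the others. Therefore
$$
\mathcal R(\zeta(t))\le0.1\,(y_2-1)^2+0.1\,(\theta_0-1)^2\le(y_2-1)^2+320\exp(-2c\tau t),
$$
which is the stated bound. $\square$
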